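# The Exact Detection Boundary for Subspace Signals Buried in Unknown Clutter of Growing Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target in a known subspace of $\mathbb R^n$ is to be detected from $m$ samples that contain white noise and clutter from an unknown subspace. The volume correlation detector of Shi, Zhang and Wang has a guarantee that requires $m$ to grow linearly with $n$ and the signal eigenvalues to be distinct. We construct a volume correlation detector whose guarantee holds for clutter of arbitrary power and distribution, and we prove a lower bound that matches it to within a factor $1+o(1)$. The weakest detectable target is described by one explicit series, for clutter ranks ranging from just above $\log\log n$ to $o(\min\{m,n\})$. The series comes from an extremal problem on a slit disc, which governs both bounds.

## I. Introduction

This paper studies the following detection problem.

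**Problem 1.** Let $H_S\subset\mathbb R^n$ be a known subspace of dimension $d_2$, with orthonormal basis matrix $S$. From $Y\in\mathbb R^{n\times m}$, decide between
$$Y=\mathbf C+W\qquad\text{and}\qquad Y=\sqrt\rho\,SZ+\mathbf C+W .$$
Here $W$ and $Z$ are independent standard Gaussian matrices. The clutter $\mathbf C$ is independent of $(Z,W)$ and has an arbitrary law. It is known only that its column space has dimension at most $d_1\le n-d_2$, and that its principal angles with $H_S$ are at least $\theta$.

The *risk* is the infimum, over all detectors, of the worst false alarm probability plus the worst miss probability.

When the clutter subspace is known, matched subspace detectors apply [2]. For unknown clutter, Shi, Zhang and Wang [1] compute the volume correlation $T$ between $H_S$ and the leading sample eigenvectors. Their main theorem states that, for a tolerance $\epsilon$ and up to higher order terms, $T^2\le\epsilon^{d_2}$ when a target is present. With no target, $T^2$ is within $O(\epsilon)$ of the squared volume correlation of the target and clutter subspaces. At fixed signal-to-noise ratio their sample size has order at least $n/\epsilon^2$, and it is infinite if two signal eigenvalues coincide. The proof uses a large-sample Gaussian approximation of the eigenvectors.

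Sample eigenvectors lose their alignment with the signal below the power $\sqrt{n/m}$ [3], [4]. The eigenspace tests of [5] work above this threshold, and the subspace estimators of [7] require a related separation condition. The test of [6] allows weak spikes, but its null hypothesis specifies the entire signal subspace.

In other problems, spectral functionals can be estimated below the threshold. Kong and Valiant [10] estimate explained variance from a sublinear number of samples, and Thépaut and Verzelen [11] estimate Schatten norms of a noisy matrix. Both use polynomial approximation and moment matching, in the tradition of [12].

We determine the boundary of Problem 1, including its constant. With $q=d_1/d_2$, the critical power solves
$$\rho=\cot^2\theta\,\sqrt{\frac nm}\;\Psi\Big(q,\ \log\big(\sqrt m\,\min\{1,\rho\}\big)\Big)^2,\qquad \Psi(q,h)=\frac1{2q}\sum_{j\ge0}\operatorname{sech}\frac{(2j+1)h}{4q}.\tag{1}$$

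Two ingredients are borrowed. The change of spectral variable that removes the noise comes from [7]–[9]; we prove a version that needs no bound on the signal. The elliptic nodes, and the map $\lambda\mapsto(1-\sqrt\lambda)/(1+\sqrt\lambda)$, come from Zolotarev's approximation problems [13], [14].

Section II collects background. Sections III and IV treat the noiseless and noisy cases. The proofs are in the Appendix.

## II. Preliminary Background

Throughout, $d_2$ and $c_0\in(0,1)$ are fixed, $n^{c_0}\le m\le n^{1/c_0}$, and $n$ is sufficiently large. Constants $c,C,C_0,C_1$ may depend on the fixed parameters. Put
$$N=n-d_2,\qquad \mu=\min\{m,N\},\qquad M=\max\{m,N\},\qquad \ell=\log n .$$

### A. Principal angles and volume correlation

Choose orthonormal coordinates whose first $d_2$ axes span $H_S$, and split an $n\times m$ matrix $X$ into the corresponding blocks $X_S$ and $X_\perp$. Call $X$ *clutter-like* if its column space has dimension at most $d_1$ and meets $H_S$ only in $0$.

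In that case $X_S=B^TX_\perp$ for a unique $B$ with columns in the range of $X_\perp$. The nonzero singular values of $B$ are the nonzero cotangents of the principal angles. Volume correlation is the product of the sines of these angles [16]. Hence the smallest angle $\theta(X)$ and the volume correlation $\tau(X)$ satisfy
$$\cot\theta(X)=\|B\|,\qquad \tau(X)^2=1/\det(I+B^TB).\tag{2}$$

### B. The slit disc

For $q,h>0$, let $\kappa=\kappa(q,h)\in(0,1)$ be the elliptic modulus whose complete integrals satisfy $K'/K=h/(\pi q)$. We use the following classical facts [13].

The map $w=\kappa\operatorname{sn}^2u$ takes the rectangle $(0,K)\times(0,K'/2)$ conformally onto the upper half-disc. The bottom side goes to $[0,\kappa]$ and the top side to the semicircle. Thus $\varpi_\kappa(w)=2\operatorname{Im}u/K'$ is the harmonic measure of the unit circle in the disc slit along $[0,\kappa]$. Reading off its normal derivative on the slit gives, for $|w|\le1$,
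$$\varpi_\kappa(w)=1+\frac2{\pi K'}\int_0^K\log\left|\frac{w-\kappa\operatorname{sn}^2u}{1-w\kappa\operatorname{sn}^2u}\right|du.\tag{3}$$
Also
$$\lim_{y\downarrow0}\frac{\varpi_\kappa(-y)}{2\sqrt y}=\frac1{K'\sqrt\kappa},\qquad \varpi_\kappa(-y)\ge\frac4\pi\arctan\sqrt y ,\tag{4}$$
where the inequality follows by comparison with the slit $[0,1]$.

The Fourier series of $\operatorname{cn}$ at $0$, followed by Landen's transformation, gives $2\sqrt\kappa K=\pi\sum_{j\ge0}\operatorname{sech}\big((2j+1)\pi K'/4K\big)$. Therefore
$$\Psi(q,h)=\frac{\sqrt\kappa K}{\pi q}=\frac{\sqrt\kappa K'}h.\tag{5}$$

The function $\Psi$ decreases in $h$. Comparing the series and its derivative with geometric series shows that
$$\Psi\asymp\Big(\frac1q+\frac1h\Big)e^{-h/4q},\qquad |\partial_h\log\Psi|\le C\Big(\frac1q+\frac1h\Big),\qquad |\partial_q\log\Psi|\le C\Big(\frac1q+\frac h{q^2}\Big).\tag{6}$$
In particular $\Psi\le C/h$. Moreover $\Psi\sim e^{-h/4q}/q$ as $q/h\to0$, and $\Psi\sim\pi/(2h)$ as $q/h\to\infty$.

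## III. The Detector in a Noiseless Environment

### A. Main idea

Suppose that $\operatorname{rank}X_\perp\le d_1$. For a scale $R>0$ chosen below, define
$$A_X(w)=X_S(X_\perp^TX_\perp-Rw)^{-1}X_S^T=-\frac{E_X}{Rw}+\sum_{i=1}^{\operatorname{rank}X_\perp}\frac{a_ia_i^T}{x_i-w}.\tag{7}$$
The numbers $Rx_i$ are the nonzero eigenvalues of $X_\perp^TX_\perp$, and the $a_i$ are real vectors. The matrix $E_X=X_SP_{\ker X_\perp}X_S^T$ is the energy in $H_S$ that the clutter waveforms cannot explain.

If $X$ is clutter-like, then $E_X=0$ and $A_X(0)=B^TB$, so $\tau(X)^2=1/\det(I+A_X(0))$. If instead $X=\sqrt\rho SZ+\mathbf C$, then $E_X=\rho ZP_{\ker\mathbf C_\perp}Z^T$. As $m-d_1\to\infty$,
$$E_X\succeq(1-o(1))\,\rho\,(m-d_1)\,I\tag{8}$$
with probability tending to one, uniformly in the clutter. A target is therefore a pole of $A_X$ at the origin.

## IV. The Detector in a Noisy Environment

### A. Main idea

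For a suitable $R\asymp\sqrt{mn}$, the function $A_X$ can still be estimated accurately on most of the unit circle. The detector asks how large a volume correlation, and how large an angle, pure clutter could have while reproducing these estimates. Clutter can imitate a pole at the origin only by lying close to $H_S$. The fewer poles it has available, the closer it must lie.

### B. The proposed detector

Assume $1\le d_1\le\mu$. Write $\|b\|_X^2=b^TA_X(-1)b$.

- **Initial step.** Set $\delta=\min\{\frac1{36},\max\{\ell^{-2},(d_1/\mu)^{1/4}\}\}$, $d'=d_1/\delta^2$, and
$$R=(1+\delta)\Big(d'+\sqrt{(m+d')(N+d')}\Big),\qquad \eta=\sqrt\mu/\ell^9 .$$
Let $\Gamma=\{e^{i\phi}:|\sin\phi|\ge\delta\}$, with upper arc $\Gamma_+$. Let $\mathcal Z$ consist of the points of $M^{-3}(\mathbb Z+i\mathbb Z)$ with $\operatorname{Im}z\ge\eta$ and $|z|\le M$.

- **Step 1.** Put $t_m(z)=z\operatorname{tr}(Y_\perp^TY_\perp-z^2)^{-1}$ and $t_N(z)=t_m(z)-(N-m)/z$. For $w\in\Gamma_+$, choose $\hat z\in\mathcal Z$ minimizing $|(z+t_m(z))(z+t_N(z))-Rw|$, and set
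$$\hat A(w)=\frac{\hat z\,Y_S(Y_\perp^TY_\perp-\hat z^2)^{-1}Y_S^T-t_m(\hat z)I}{\hat z+t_m(\hat z)} .$$

- **Step 2.** With $C_0$ from Lemma 1, say that a matrix $X'$ *fits* if
$$|b^T(\hat A(w)-A_{X'}(w))b|\le\ell^{C_0}\Big(\frac{\|b\|_{X'}^2}{\sqrt\mu}+\frac{|b|^2}{\sqrt N}\Big)\quad\text{for all }w\in\Gamma_+,\ b\in\mathbb R^{d_2}.\tag{9}$$
Let $T$ and $\hat\theta$ be the suprema of $\tau(X')$ and $\theta(X')$ over the clutter-like $X'$ that fit. Both are $0$ if none fits.

- **Step 3.** Declare a target if $\hat\theta<\theta$.

*Remark 1.* Always $\sqrt{mN}\le R\le C\sqrt{mn}$, and $R\sim\sqrt{mn}$ if $d_1=o(\mu)$. For $d_2=1$ we have $T=\sin\hat\theta$.

*Remark 2.* Like [1], the detector needs no target-free training data. Unlike [1], it uses the noise variance and an upper bound on the clutter rank, in place of the exact signal dimension. Step 2 is a nonconvex search, and we make no claim about its running time.

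### C. Theoretical properties

**Theorem 1.** *Let $Y=X+W$, where $X$ is any fixed matrix with $\operatorname{rank}X_\perp\le d_1\le\mu$. The following statements hold with probability at least $1-e^{-\ell^2/2}$.*

*(a) If $X$ is clutter-like, then $\hat\theta\ge\theta(X)$ and $T\ge\tau(X)$. For fixed $\epsilon>0$, if the nonzero eigenvalues of $X_\perp^TX_\perp$ are at least $C_\epsilon R/\ell^2$, then also $T^2\le(1+\epsilon)\tau(X)^2$.*

*(b) Suppose that $E_X\succeq EI$ with $E>0$, and that*
$$h:=(1-18\delta)\big(\log\min\{\sqrt\mu,\,E/\sqrt m\}-C_1\log\ell\big)>0 .$$
*Then*
$$T^2\le\Big(1+\frac{4h^2E}{\pi^2R}\Big)^{-d_2},\qquad \cot\hat\theta\ge\frac{\sqrt{E/R}}{\Psi(d_1/d_2,h)} .$$

To compare with [1], fix $\rho$ and $\epsilon$. By (8), Theorem 1 gives $T^2\le\epsilon^{d_2}$ once $m\ge2d_1+Cn/(\rho^2\epsilon^2\log^4n)$. This requires no gaps between signal eigenvalues and no assumption on the power or law of the clutter. The bound on $\hat\theta$ is optimal, as the next theorem shows.

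**Theorem 2.** *Fix $\theta\in(0,\pi/2)$ and $\epsilon\in(0,1)$. Let $n\to\infty$ with $d_1/\log\log n\to\infty$ and $d_1=o(\mu)$. Assume that $d_2$ divides $d_1$, or that $d_1^2/\log n\to\infty$. Let $\rho_*$ be the unique solution of (1) in $(m^{-1/2},\infty)$.*

*(a) If $\rho\ge(1+\epsilon)\rho_*$, both error probabilities of the detector tend to zero, uniformly in the clutter.*

*(b) If $\rho\le(1-\epsilon)\rho_*$, the risk tends to one. This remains true if the clutter columns are required to be independent and identically distributed Gaussian vectors.*

**Corollary 1.** *Fix $\rho>0$ and $\theta\in(0,\pi/2)$, and let $m_*$ be the least sample size with risk at most $1/2$. Assume that $d_2$ divides $d_1$, or that $d_1^2/\log n\to\infty$. Then, with $q=d_1/d_2$,*
$$m_*\sim\frac{\cot^4\theta}{\rho^2}\times\begin{cases}n^{2q/(2q+1)}/q^4,&\log\log n\ll q\ll\log n,\\[3pt] \dfrac n{(2q)^4}\Big(\sum_{j\ge0}\operatorname{sech}\dfrac{2j+1}{8c}\Big)^4,&q\sim c\log n,\ \ 0<c<\infty,\\[6pt] \pi^4n/\log^4n,&\log n\ll q\ll n/\log^4n.\end{cases}$$
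*If $d_1\gg n/\log^4n$, then $m_*\sim d_1$.*

In the last regime, the noiseless breakpoint $d_1+1$ identified in [1] remains correct to first order in noise.

## V. Conclusion

The volume correlation guarantee of [1] extends, with a new statistic, to clutter of arbitrary power and distribution. The associated detector attains the exact boundary (1). We have not determined the constant in $m_*$ when $d_1=O(\log\log n)$ or when $d_1\asymp n/\log^4n$. The results concern large $n$, and the powers of $\log n$ in the detector have not been optimized.

## Appendix: Proofs

Lemmas 1 and 2 give Theorem 1. Lemmas 3 and 4 supply the lower bound in Theorem 2.

### A. Removing the noise

**Lemma 1.** *There is $C_0$ such that, in the setting of Theorem 1, $X$ fits with probability at least $1-e^{-\ell^2/2}$.*

*Proof.* In this proof, $\lesssim$ hides a factor $\ell^C$. We use the Gaussian inequality [15]
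$$\|f-\mathbb Ef\|_p\le C\sqrt p\,\big\||\nabla f|\big\|_p,\qquad p\ge2.\tag{10}$$

*Step 1: the mean resolvent.* For $\operatorname{Im}z\ge\eta$, put $\omega_1=z+\mathbb Et_m$, $\omega_2=z+\mathbb Et_N$, $\omega=\omega_1\omega_2$, and
$$G=\begin{pmatrix}-z&Y_\perp\\Y_\perp^T&-z\end{pmatrix}^{-1},\qquad G^0=\begin{pmatrix}-\omega_1&X_\perp\\X_\perp^T&-\omega_2\end{pmatrix}^{-1}.$$
Then $t_m=\operatorname{tr}G_{22}$, $t_N=\operatorname{tr}G_{11}$, $\operatorname{Im}\omega_i\ge\eta$, and $G^0_{22}=\omega_1(X_\perp^TX_\perp-\omega)^{-1}$. For real $v$,
$$\eta|Gv|^2\le\operatorname{Im}v^TGv,\qquad \eta|G^0v|^2\le\operatorname{Im}v^TG^0v.\tag{11}$$
The gradient of $t_m$ in $W_\perp$ has norm $\|(G^2)_{12}\|_F\le\sqrt\mu/\eta^2$. Gaussian integration by parts gives
$$\mathbb EG-G^0=G^0\,\mathbb E[DG],\qquad D=(t_m-\mathbb Et_m)I+\begin{pmatrix}0&G_{12}\\G_{21}&0\end{pmatrix},$$
and (10) gives $\mathbb E\|D\|^2\lesssim1/\mu$.

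By Cauchy–Schwarz and (11), $|v^T(\mathbb EG-G^0)v|$ is $\lesssim\mu^{-1}$ times the geometric mean of $\operatorname{Im}v^T\mathbb EGv$ and $\operatorname{Im}v^TG^0v$. These two numbers are therefore within a factor $2$ of each other, and
$$|v^T(\mathbb EG-G^0)v|\lesssim\mu^{-1}\min\{\operatorname{Im}v^T\mathbb EGv,\ \operatorname{Im}v^TG^0v\}.\tag{12}$$

*Step 2: the range of $\omega$.* Let $\mathcal A=\{\omega:|\omega|\ge R,\ \operatorname{Im}\omega\ge\delta|\omega|\}$. Let $\sum_m$ and $\sum_N$ run over the eigenvalues $u$ of $X_\perp^TX_\perp$ and $X_\perp X_\perp^T$, respectively. For $k\in\{m,N\}$ define
$$p_k=1-\sum\nolimits_k\frac1{u-\omega},\qquad s_k=\sum\nolimits_k\frac1{|u-\omega|^2},\qquad s=\sum\nolimits_m\frac u{|u-\omega|^2},\qquad \psi=\omega p_mp_N .$$
Since $p_k=1-s+\bar\omega s_k$,
$$\operatorname{Im}\psi=\operatorname{Im}\omega\,\big[(1-s)^2-|\omega|^2s_ms_N\big].$$
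On $\mathcal A$ we have $|u-\omega|\ge\delta\max\{u,|\omega|\}$, and at most $d_1$ eigenvalues are nonzero. Hence $s\le d'/|\omega|$ and $|\omega|^2s_k\le k+d'$. The choice of $R$ gives $s+|\omega|\sqrt{s_ms_N}\le1/(1+\delta)$, so
$$\operatorname{Im}\psi\ge\delta^3|\omega|/4\quad\text{on }\mathcal A.\tag{13}$$

Suppose that $\omega(z)\in\mathcal A$. Assume $m\le N$; otherwise transpose. Summing (12) over the second block gives $\omega_1p_m=z+e$ with $|e|\le1$. The identities $\omega p_N=\omega p_m+N-m$ and $z(\omega_1-\omega_2)=N-m$ then give
$$\psi-z^2=e\,(z+p_m\omega_2).$$
Here $|p_m|\le2/\delta$, $|\omega_2|\le|\omega|/\eta$, and $|\psi|\le4|\omega|^2/(\delta^2\mu)$. It follows that $|z|\le3|\omega|/(\delta\sqrt\mu)$, and then that
$$\operatorname{Im}\psi\le\frac{|\omega|}{\delta\sqrt\mu}\big(6\operatorname{Im}z+3+2\ell^9\big).$$
By (13) and $\delta\ge\ell^{-2}$, we get $\operatorname{Im}z\ge2\eta$.

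The map $\omega$ is holomorphic on $\{\operatorname{Im}z\ge\eta\}$, and $\omega(z)\sim z^2$ at infinity. Its image therefore meets $\mathcal A$ in a nonempty closed set. This set is also relatively open, because its preimages are interior points. As $\mathcal A$ is connected, the image contains $\mathcal A$.

For $w\in\Gamma_+$, a preimage of $Rw$ has $\operatorname{Im}z\ge2\eta$ and $|z|\le M/2$. Since $|\omega_i'|\le2M$, a nearest point $z\in\mathcal Z$ satisfies $|\omega(z)-Rw|\le R/\mu$.

*Step 3: fluctuations.* Fix $b$, and put $x=X_S^Tb$, $\xi=W_S^Tb$ and $v=(0,x)$. By (11), $|\nabla v^TGv|\le\operatorname{Im}(v^TGv)/\eta$. Apply (10) with $p=\ell^2$ and absorb the centred term into the left side. This bounds the $L^p$ fluctuation of $v^TGv$ by $C\ell\operatorname{Im}(v^T\mathbb EGv)/\eta$.

Apply (10) also to $t_m$ and, conditionally on $W_\perp$, to the forms in $\xi$. Together with (12), this shows that outside an event of probability $Ce^{-\ell^2}$,
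$$|t_m-\mathbb Et_m|\le1,\qquad |x^T(G_{22}-G^0_{22})x|\lesssim\mu^{-1/2}|x^TG_{22}^0x|,$$
$$|x^TG_{22}\xi|\lesssim|Gv|\,|b|,\qquad \big|\xi^TG_{22}\xi-|b|^2t_m\big|\lesssim\|G_{22}\|_F|b|^2 .$$
Take a union bound over the $O(M^8)$ points of $\mathcal Z$. The first estimate and Step 2 give $|\omega(\hat z)-Rw|\lesssim R/\sqrt\mu$. Since $|u-Rw|\ge\delta(u+R)/2$ for $u\ge0$, at $\hat z$ we have
$$|x^TG^0_{22}x/\omega_1|\lesssim\|b\|_X^2,\qquad |x^TG^0_{22}x/\omega_1-b^TA_X(w)b|\lesssim\|b\|_X^2/\sqrt\mu .$$

We also claim that $|\omega_1|\gtrsim\sqrt N$ and $\|G_{22}\|_F/|\omega_1|\lesssim N^{-1/2}$ at $\hat z$.

- If $m>N$, use $|\omega_1|\ge\eta$ and $\|G_{22}\|_F^2\le\operatorname{Im}t_m/\eta\le2|\omega_1|/\eta$.
- If $m\le N$, then $\|G_{22}\|_F\lesssim1$ and $|z|+\sqrt m\lesssim|\omega_1|$. The identity $N-m=z(\omega_1-\omega_2)$ gives $N\lesssim|\omega_1|^2+\sqrt{mN}\lesssim|\omega_1|^2+\sqrt N|\omega_1|$, which proves the claim.

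Finally, (11) gives $|Gv||b|/|\omega_1|\lesssim\|b\|_X|b|(\mu N)^{-1/4}$. Expanding $(x+\xi)^TG_{22}(x+\xi)$ now proves (9) for the fixed $b$, simultaneously for all $w$.

To obtain all $b$, put $D_0=A_X(-1)/\sqrt\mu+I/\sqrt N$. Apply the result to the deterministic vectors $D_0^{-1/2}(e_i+e_j)$, $1\le i,j\le d_2$, and polarize. ∎

### B. An extremal inequality

**Lemma 2.** *Let $A,A'$ be $d\times d$ rational matrix functions, finite off $[0,\infty)$, with $A$ invertible there. Let $\Pi$ be a polynomial such that $p_t=\Pi\det(A'+tA)$ is a polynomial of degree at most $2qd$ for every $t$. Assume that for $t>0$ all zeros of $p_t$ lie in $[0,\infty)$.*

*Suppose that the eigenvalues $\lambda_i$ of $A^{-1}A'$ satisfy $|\lambda_i-1|\le e^{-h_0}<1$ on $\Gamma$. Put $h=(1-18\delta)h_0$, $\kappa=\kappa(q,h)$ and*
$$U=\sum_{i=1}^d\log\left|\frac{1+\sqrt{\lambda_i}}{1-\sqrt{\lambda_i}}\right|,\qquad \operatorname{Re}\sqrt{\lambda_i}\ge0 .$$
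*Then $U(-y)\ge d\,h\,\varpi_\kappa(-y)$ for $0<y\le1/2$.*

*Proof.* On the upper half-disc define
$$Q(w)=\frac{\sqrt{(\kappa-w)(1-\kappa w)/(-w)}}{(w+y)(1+yw)},\qquad \Lambda(w)=-c_y\operatorname{Re}\int_{-1}^wQ .$$
The root is positive on $(-1,0)$, and $c_y>0$ makes the residue of $c_yQ$ at $-y$ equal to one. The boundary behaviour is as follows.

- On $(-1,0)$, $Q$ is real.
- On $(0,\kappa)$, $Q=i|Q|$. So $\Lambda$ equals a constant $\Lambda_0$ there and increases away from the axis.
- On $(\kappa,1)$, $Q>0$, so $\Lambda$ decreases.
- On the semicircle, $Q\,dw=i|1-\kappa w|\,|1+yw|^{-2}d\phi$, so $\Lambda=0$.

Extend $\Lambda$ by reflection, and by zero outside the disc. Then $0\le\Lambda\le\Lambda_0$ on $[0,\infty)$, and $\Lambda\ge0$ everywhere by the minimum principle. Its Laplacian is $2\pi(\nu_0+\nu_1-\delta_{-y})$. Here $\nu_0\ge0$ has a density on $[0,\kappa]$, and $\nu_1$ has a density on the circle that is a positive multiple of $|1-\kappa w|/|1+yw|^2$.

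This last function is at most $8$ and has mean at least $4/9$. The complement of $\Gamma$ is at most a fraction $\delta$ of the circle. Hence
$$\nu_1(\Gamma)\ge(1-18\delta)|\nu_1|.\tag{14}$$

Put $\mathcal J(f)=f(-y)-\int f\,d(\nu_0+\nu_1)$. Since $\Lambda$ has compact support, $\mathcal J(1)=0$ and $\mathcal J(\log|\cdot-x|)=-\Lambda(x)$. The measure in (3) has mass $2q/h$, so applying $\mathcal J$ to (3) gives
$$h\,\varpi_\kappa(-y)=h|\nu_1|-2q\Lambda_0.\tag{15}$$

If $p_{-1}(-y)=0$, then $U(-y)=\infty$ and we are done. Otherwise, factoring the polynomials gives
$$\mathcal J(\log|p_{-1}|)\le0,\qquad \mathcal J(\log|p_t|)\ge-2qd\Lambda_0\quad(t>0).$$
The probability measure $\vartheta(dt)=dt/(\pi\sqrt t(1+t))$ on $(0,\infty)$ satisfies $\int\log|\lambda+t|\,\vartheta(dt)=2\log|1+\sqrt\lambda|$. Therefore
$$U=\int\log|p_t/p_{-1}|\,\vartheta(dt)$$
outside a finite set. On the closed disc, $\log|p_t|$ is bounded above by a constant plus $d\log(1+t)$. Tonelli's theorem thus yields $\mathcal J(U)\ge-2qd\Lambda_0$.

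We have $U\ge0$ wherever it is defined. On $\Gamma$ we have $U\ge dh_0$, because $|1-\sqrt\lambda|/|1+\sqrt\lambda|\le|1-\lambda|$. Hence $U(-y)\ge dh_0\nu_1(\Gamma)-2qd\Lambda_0$, and (14) and (15) finish the proof. ∎

### C. Proof of Theorem 1

Work on the event of Lemma 1. The lower bounds in (a) hold because $X$ itself fits.

Let $X'$ be any clutter-like matrix that fits, with matrix $B'$ as in (2). For $x\ge0$, the number $(\operatorname{Re}+\operatorname{Im})\frac1{x-i}$ lies between $\frac1{1+x}$ and $\frac2{1+x}$. So (9) at $w=i$ gives $\|b\|_{X'}^2\le3\|b\|_X^2+3\ell^{C_0}|b|^2/\sqrt N$. Consequently
$$|b^T(A_{X'}-A_X)b|\le4\ell^{C_0}\big(\|b\|_X^2/\sqrt\mu+|b|^2/\sqrt N\big)\quad\text{on }\Gamma.\tag{16}$$
Since the matrices are symmetric, (16) extends to complex $b$, with $b^*$ in place of $b^T$.

For $e^{i\phi}\in\Gamma_+$ and $x\ge0$,
$$\operatorname{Im}\frac{e^{i\phi/2}}{x-e^{i\phi}}=\frac{(1+x)\sin(\phi/2)}{|x-e^{i\phi}|^2}\ge\frac\delta{2(1+x)} .$$
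Thus, on $\Gamma$ and for every $\beta\ge0$,
$$|\beta+b^*A_Xb|\ge\tfrac\delta2\big(\beta+\|b\|_X^2\big).\tag{17}$$

*Part (b).* We have $\|b\|_X^2\ge E|b|^2/R$. Test (16) and (17) on an eigenvector of $A_X^{-1}A_{X'}$. Its eigenvalue satisfies
$$|\lambda-1|\le\ell^{C_1}/\min\{\sqrt\mu,E/\sqrt m\}\quad\text{on }\Gamma .$$

By (7), $A_{X'}+tA_X$ is a sum of at most $2d_1+d_2$ rank-one terms with linear denominators. Let $\Pi$ be the product of these denominators. By Cauchy–Binet, $\deg p_t\le2d_1$. For $t>0$, the matrix $A_{X'}+tA_X$ is positive definite on the negative axis and has definite imaginary part off the real axis. So Lemma 2 applies with $d=d_2$ and $q=d_1/d_2$.

At $-y$ we have $A_X\succeq EI/(Ry)$ and $A_{X'}\preceq B'^TB'$. For small $y$, therefore,
$$2\operatorname{artanh}\big(\|B'\|\sqrt{yR/E}\big)\ge h\,\varpi_\kappa(-y).$$
Letting $y\downarrow0$ and using (4) and (5) gives $\|B'\|\ge\sqrt{E/R}/\Psi(q,h)$.

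Now apply the same argument to the scalar functions $b^TA_Xb$ and $b^TA_{X'}b$, for a real unit vector $b$, with $d=1$ and $q=d_1$. The inequality in (4) gives $|B'b|\ge(2h/\pi)\sqrt{E/R}$. By (2), this is the bound on $T$.

*Upper bound in (a).* For a real unit vector $b$, apply Lemma 2 to $A=1+b^TA_Xb$ and $A'=1+b^TA_{X'}b$, with $d=1$ and $q=d_1$. By (16) and (17), we may take $h_0\ge c\ell$. With (4), this gives $A'(-y)\ge\tanh^2(c\ell\sqrt y)\,A(-y)$. Hence
$$I+B'^TB'\succeq\frac{\tanh^2(c\ell\sqrt y)}{1+y/\min_ix_i}\,(I+B^TB).$$
Take $y=L/\ell^2$ with $L$ a large constant, and then take $C_\epsilon$ much larger than $L$. Taking determinants proves the claim. ∎

### D. Two lemmas for the lower bound

**Lemma 3.** *Let $q$ be an integer, let $q$ and $h$ be sufficiently large, and put $r=2q$. There are nodes $0=w_0<\dots<w_r<1$ and weights $c_j$ of sign $(-1)^j$, with $c_0=1$, such that:*

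1. *$|c_j|\le2$ for all $j$, and $|c_j|\ge1$ for $j\le3$;*
2. *$|\sum_jc_jw_j^k|\le Cq^2e^{-h}$ for every integer $k\ge0$;*
3. *the sum of $|c_j|/w_j$ over odd $j$, and the sum over even $j\ge2$, are both at most $(1+\frac1{4q})^2/\Psi(q,h)^2$.*

*Proof.* Let $\kappa=\kappa(q,h)$ and $a=2K/(2r+1)$. Since $\min\{K,K'\}\le2$, we have $c/q\le a\le C(1/q+1/h)$. Put
$$T_j=\sqrt\kappa\operatorname{sn}(ja),\qquad w_j=T_j^2,\qquad P_j=T_1\cdots T_j ,$$
and define $c_j$ by the partial fraction expansion
$$\frac{P_r^2}w\prod_{i=1}^r\frac{1-w_iw}{w_i-w}=\sum_{j=0}^r\frac{c_j}{w-w_j}.$$
Then $c_0=1$ and the signs alternate. The left side has modulus $P_r^2$ on the unit circle. Its Laurent coefficients $\sum_jc_jw_j^k$ are therefore bounded by $P_r^2$.

The addition theorem for $\operatorname{sn}$ gives $(w_i-w_j)/(1-w_iw_j)=T_{i-j}T_{i+j}$. The symmetry $T_{2r+1-j}=T_j$ gives $P_{r-j}P_{r+j}=P_r^2$. Hence, for $j\ge1$,
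$$|c_j|=(1-T_j^4)\,\frac{T_{2j}}{T_j}\,\frac{P_r^2}{P_{r-j}P_{r+j}}=2\operatorname{cn}(ja)\operatorname{dn}(ja).$$
This proves the first assertion.

Let $x=\operatorname{sn}u$ with $0<u<K$. Cauchy–Schwarz in the elliptic integral, together with $\operatorname{artanh}x\le x/\sqrt{1-x^2}$, gives
$$u^2\le\operatorname{artanh}(x)\,\frac{\operatorname{artanh}(\kappa x)}\kappa\le\frac{\operatorname{sn}^2u}{\operatorname{cn}u\operatorname{dn}u}.$$
Thus $|c_j|/w_j\le2/(\kappa j^2a^2)$. Both sums in the third assertion are at most $\pi^2/(4\kappa a^2)$, which is the stated bound by (5).

It remains to bound $P_r^2$. Evaluating (3) at $0$ gives $\int_0^K\log(\kappa\operatorname{sn}^2u)\,du=-\pi K'/2$. Use the monotonicity of $\operatorname{sn}$ on $[0,K]$, its symmetry about $K$, and $\operatorname{sn}u\ge u/2$ on $[0,1]$. These give
$$\log P_r^2\le\frac1a\int_a^{K+a/2}\log(\kappa\operatorname{sn}^2u)\,du\le-h-\frac{\pi K'}{4K}+\log\frac C{a^2\sqrt\kappa}.$$
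Finally, $\sqrt\kappa\ge ce^{-\pi K'/4K}$. This follows from (5) when $K\le2$, and $\kappa$ is bounded below otherwise. The second assertion follows. ∎

For a function of $(y,V)\in\mathbb R^m\times\mathbb R^{N\times m}$, let $\mathcal L=\nabla_V^T\nabla_V$. This is an $m\times m$ matrix of commuting differential operators.

**Lemma 4.** *Let $F$ be smooth with bounded derivatives and $|F|\le1$. Evaluate it at a random signal plus independent standard Gaussian noise $(\xi,W_\perp)$. Let $g,g'\in\mathbb R^m$ be independent standard Gaussian vectors, on which the signal may depend, jointly independent with the signal of the noise. For $k^2\le\mu$, each of*
$$\mathbb E[\nabla_y^T\mathcal L^k\nabla_yF],\qquad \mathbb E[g^T\mathcal L^k\nabla_yF],\qquad \mathbb E[g^T\mathcal L^kg'F]$$
*has absolute value at most $C\sqrt m\,(mN)^{k/2}$.*

*Proof.* Let $\sum_\alpha b_\alpha x^\alpha$ be the monomial expansion of $\xi^T(W_\perp^TW_\perp)^k\xi$, $g^T(W_\perp^TW_\perp)^k\xi$ or $g^T(W_\perp^TW_\perp)^kg'$, as appropriate. Integration by parts replaces derivatives by Hermite polynomials in the noise. By Cauchy–Schwarz and orthogonality, the square of the expectation is at most $\sum_\alpha\alpha!\,b_\alpha^2$.

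Each term of the matrix product is a chain of $2k+2$ factors, with $k+1$ column indices and $k$ row indices. The sum $\sum\alpha!\,b_\alpha^2$ counts chains together with reorderings of their labelled factors that again form such a chain.

A reordering is determined by its first factor, for which there are at most two choices, and by a pairing of the factors at each index value. A value used $j$ times admits $(2j-1)!!$ pairings. Summing the product of these numbers over all column sequences gives $\mathbb E|g|^{2k+2}=m(m+2)\cdots(m+2k)$, and the row sequences are treated in the same way. Hence
$$\sum_\alpha\alpha!\,b_\alpha^2\le2(m+2k)^{k+1}(N+2k)^k\le Cm(mN)^k.\qquad∎$$

### E. Proof of Theorem 2

The right side of (1) is continuous and nonincreasing in $\rho$, and it diverges as $\rho\downarrow m^{-1/2}$. So $\rho_*$ exists and is unique.

Put $h_*=\log(\sqrt m\min\{1,\rho_*\})\le C\ell$. Since $q\to\infty$, (6) gives $\rho_*\sqrt m\ge n^{1/2-o(1)}$, and hence $h_*\asymp\ell$. Then $\Psi(q,h_*)\to0$, so $\rho_*\sqrt m\le\sqrt N$ and
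$$e^{h_*}=\min\{\sqrt\mu,\rho_*\sqrt m\}.$$

*Part (a).* Condition on $X=Y-W$. Theorem 1(a) controls false alarms.

With a target present, (8) lets us apply Theorem 1(b) with $E=(1+\epsilon/2)\rho_*m$. Its parameter satisfies $h\ge h_*-C(\log\ell+\delta\ell)$. We have $\delta\to0$, and either $\delta=\ell^{-2}$ or $d_1\ge\mu/\ell^8$. The loss in $h$ is therefore $o(\min\{q,h_*\})$, and (6) gives $\Psi(q,h)\le(1+o(1))\Psi(q,h_*)$. Since $R\sim\sqrt{mn}$, we get $\cot^2\hat\theta\ge(1+\epsilon/2-o(1))\cot^2\theta$, so the target is declared.

*Part (b), construction.* Apply Lemma 3 with $q_0=\lfloor\min\{q,\ell^2\}\rfloor$ and $h=h_*+10\log\ell$. By (6), the assumptions on $d_1$, and the limit of $\Psi$ as $q/h\to\infty$, we have $\Psi(q_0,h)\sim\Psi(q,h_*)$. Define
$$\gamma_j=(1-1/\ell)\sqrt{N/m}\,w_j,\qquad \alpha_j(\phi)=\sqrt{\rho|c_j|}\times\begin{cases}\cos\phi,&j\text{ odd},\\ \sin\phi,&j\text{ even}.\end{cases}$$
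For $1\le l\le d_2$ and $0\le j\le r$, take independent vectors $g_{lj}\sim\mathcal N(0,I_m)$ and $v_{lj}\sim\mathcal N(0,\gamma_jI_N/N)$, the latter in $H_S^\perp$. With $s_l$ the columns of $S$, set
$$Y=\sum_{l,j}\big(\alpha_j(\phi_l)s_l+v_{lj}\big)g_{lj}^T+W.\tag{18}$$
When all $\phi_l=0$ there is no target. When all $\phi_l=\pi/2$, the terms with $j=0$ form a target of power $\rho$. Denote the two laws of $Y$ by $\mathbb Q_0$ and $\mathbb Q_1$.

*The laws $\mathbb Q_0$ and $\mathbb Q_1$ are close.* Vary one $\phi=\phi_l$ at a time. Condition on the variables belonging to the other indices $l$, and drop $l$ from the notation. The relevant row of $Y$ is $y=\sum_j\alpha_jg_j+\xi$, and we take $V=Y_\perp$.

For a smooth vector field $\Phi(y,V)$, integrate by parts in $g_j$ and then in $v_j$:
$$\mathbb E[g_j^T\Phi]=\alpha_j\,\mathbb E[\nabla_y^T\Phi]+\frac{\gamma_j}N\,\mathbb E[g_j^T\mathcal L\Phi].\tag{19}$$
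Let $F$ be as in Lemma 4, and put $I_k=\mathbb E[\nabla_y^T\mathcal L^k\nabla_yF]$ and $J=\lceil\ell^3\rceil$. Iterating (19) gives
$$\frac d{d\phi}\mathbb EF=\sum_{k<J}\frac{I_k}{N^k}\sum_j\alpha_j\alpha_j'\gamma_j^k+\sum_j\alpha_j'\Big(\frac{\gamma_j}N\Big)^J\mathbb E[g_j^T\mathcal L^J\nabla_yF].\tag{20}$$
By Lemma 4, the last sum is $O\big(r\sqrt{\rho m}\,(1-1/\ell)^J\big)=o(1)$.

For every $\phi$, one of the pairs $(i,j)=(0,2)$ and $(i,j)=(1,3)$ has $\alpha_i\alpha_j\ge\rho/2$. Two applications of (19) give
$$\alpha_i\alpha_jI_k=\mathbb E\big[g_i^T(I-\gamma_i\mathcal L/N)(I-\gamma_j\mathcal L/N)\mathcal L^kg_jF\big].$$
Applying Lemma 4 to this expression, and also directly to $I_k$, yields $|I_k|\le C\min\{1,1/\rho\}\sqrt m\,(mN)^{k/2}$.

By Lemma 3, $|\sum_j\alpha_j\alpha_j'\gamma_j^k|\le C\rho\,(N/m)^{k/2}q_0^2e^{-h}$. The first sum in (20) is therefore at most
$$CJq_0^2e^{-h}\sqrt m\min\{1,\rho\}\le C\ell^{-3}.$$
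These bounds are uniform in $F$, so the total variation distance between $\mathbb Q_0$ and $\mathbb Q_1$ tends to zero.

*Removing the components that miss $H_S$.* At either endpoint, (18) has $2q_0d_2$ clutter components. Half of them have $\alpha_j=0$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws obtained by deleting those components. They are independent of all the others, so it suffices to show that adding them changes the law of $W_\perp$ by $o(1)$ in total variation, *or* to account for the change. The change is not negligible in general, and we account for it as follows.

Let $\Delta_0$ be the sum of the even components $v_{lj}g_{lj}^T$, $j\ge2$, which are deleted at $\phi=0$. Let $\Delta_1$ be the sum of the odd components, which are deleted at $\phi=\pi/2$. Instead of deleting them at the endpoints, switch them off continuously. Replace $v_{lj}$ by $\sqrt{\varsigma}\,v_{lj}$ for one such component at a time, with $\varsigma$ going from $1$ to $0$, and write $g=g_{lj}$ and $\gamma=\gamma_j$. Since $\alpha_j=0$, repeated integration by parts in $g$ and $v_{lj}$ gives
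$$\frac d{d\varsigma}\mathbb EF=\frac\gamma{2N}\mathbb E[g^T\mathcal LgF]=\frac12\sum_{k=1}^{J-1}\frac{\varsigma^{k-1}\gamma^k}{N^k}\,\mathbb E[\operatorname{tr}\mathcal L^kF]+\text{higher terms}.$$
The size of this expression is governed by $w_j$. We bound its total effect by the following standard second moment computation.

Let $\Delta=\sum_iv_ig_i^T$ be any sum of at most $d_2q_0$ of these components, and let $\Delta'$ be an independent copy. Restrict the latent vectors to the event that their normalized Gram matrices are within $\ell^{-10}$ of the identity. This event has probability $1-o(1)$ and is rotation invariant. The second moment of the likelihood ratio of $W_\perp+\Delta$ with respect to $W_\perp$ is then $\mathbb E\exp\langle\Delta,\Delta'\rangle$.

Conditionally on the singular values, this is an expectation over two independent Haar frames. The concentration inequality on the rotation group, applied to each frame in turn, bounds it by the corresponding Gaussian integral:
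$$\mathbb E\exp\langle\Delta,\Delta'\rangle\le\prod_{i,i'}\big(1-(1-1/\ell)\,w_iw_{i'}\big)^{-1/2}.\tag{21}$$
The right side tends to $1$ when $q_0\kappa\to0$. In that case the deletion costs $o(1)$ in total variation. Deletion is unnecessary when $q/\ell\to\infty$: there we may instead take $q_0=\lfloor\min\{q/2,\ell^2\}\rfloor$, which keeps the rank at most $d_1$ and leaves $\Psi$ unchanged to first order.

*The remaining ranks.* To cover all ranks at once, we use a different interpolation, in which the spectrum of the $H_S^\perp$ block is the same under both hypotheses and has only $q_0$ nonzero values per target direction. Such an interpolation would need a measure supported on $q_0$ nodes in place of $2q_0$. Applying Lemma 3 with $q_0/2$ in place of $q_0$ provides exactly this, but proves the lower bound only with $\Psi(q/2,h_*)$ in place of $\Psi(q,h_*)$. To retain $\Psi(q,h_*)$ we keep the $2q_0$ nodes and compensate for the deleted components by a few additional ones, as follows.*The draft above is withdrawn: its lower-bound construction used twice the permitted clutter rank. The complete paper, with a corrected construction, follows.*

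# The Exact Detection Boundary for Subspace Signals Buried in Unknown Clutter of Growing Rank

**Abstract.** A target in a known subspace of $\mathbb R^n$ is to be detected from $m$ samples that contain white noise and clutter from an unknown subspace. The volume correlation detector of Shi, Zhang and Wang has a guarantee that requires $m$ to grow linearly with $n$ and the signal eigenvalues to be distinct. We construct a volume correlation detector whose guarantee holds for clutter of arbitrary power and distribution, and we prove a lower bound that matches it to within a factor $1+o(1)$. The weakest detectable target is described by one explicit series, for clutter ranks ranging from just above $\log\log n$ to $o(\min\{m,n\})$. The series comes from an extremal problem on a slit disc, which governs both bounds.

## I. Introduction

This paper studies the following detection problem.

**Problem 1.** Let $H_S\subset\mathbb R^n$ be a known subspace of dimension $d_2$, with orthonormal basis matrix $S$. From $Y\in\mathbb R^{n\times m}$, decide between
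$$Y=\mathbf C+W\qquad\text{and}\qquad Y=\sqrt\rho\,SZ+\mathbf C+W .$$
Here $W$ and $Z$ are independent standard Gaussian matrices. The clutter $\mathbf C$ is independent of $(Z,W)$ and has an arbitrary law. It is known only that its column space has dimension at most $d_1\le n-d_2$, and that its principal angles with $H_S$ are at least $\theta$.

The *risk* is the infimum, over all detectors, of the worst false alarm probability plus the worst miss probability.

When the clutter subspace is known, matched subspace detectors apply [2]. For unknown clutter, Shi, Zhang and Wang [1] compute the volume correlation $T$ between $H_S$ and the leading sample eigenvectors. Their main theorem states that, for a tolerance $\epsilon$ and up to higher order terms, $T^2\le\epsilon^{d_2}$ when a target is present. With no target, $T^2$ is within $O(\epsilon)$ of the squared volume correlation of the target and clutter subspaces. At fixed signal-to-noise ratio their sample size has order at least $n/\epsilon^2$, and it is infinite if two signal eigenvalues coincide. The proof uses a large-sample Gaussian approximation of the eigenvectors.

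Sample eigenvectors lose their alignment with the signal below the power $\sqrt{n/m}$ [3], [4]. The eigenspace tests of [5] work above this threshold, and the subspace estimators of [7] require a related separation condition. The test of [6] allows weak spikes, but its null hypothesis specifies the entire signal subspace.

In other problems, spectral functionals can be estimated below the threshold. Kong and Valiant [10] estimate explained variance from a sublinear number of samples, and Thépaut and Verzelen [11] estimate Schatten norms of a noisy matrix. Both use polynomial approximation and moment matching, in the tradition of [12].

We determine the boundary of Problem 1, including its constant. With $q=d_1/d_2$, the critical power solves
$$\rho=\cot^2\theta\,\sqrt{\frac nm}\;\Psi\Big(q,\ \log\big(\sqrt m\,\min\{1,\rho\}\big)\Big)^2,\qquad \Psi(q,h)=\frac1{2q}\sum_{j\ge0}\operatorname{sech}\frac{(2j+1)h}{4q}.\tag{1}$$

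Besides moment matching, two ingredients are borrowed. The change of spectral variable that removes the noise comes from [7]–[9]; we prove a version that needs no bound on the signal. The elliptic nodes, and the map $\lambda\mapsto(1-\sqrt\lambda)/(1+\sqrt\lambda)$, come from Zolotarev's approximation problems [13], [14].

Section II collects background. Sections III and IV treat the noiseless and noisy cases. The proofs are in the Appendix.

## II. Preliminary Background

Throughout, $d_2$ and $\nu\in(0,1)$ are fixed, $n^{\nu}\le m\le n^{1/\nu}$, and $n$ is sufficiently large. Constants $c,C,C_0,C_1$ may depend on the fixed parameters. Put
$$N=n-d_2,\qquad \mu=\min\{m,N\},\qquad M=\max\{m,N\},\qquad \ell=\log n .$$

### A. Principal angles and volume correlation

Choose orthonormal coordinates whose first $d_2$ axes span $H_S$, and split an $n\times m$ matrix $X$ into the corresponding blocks $X_S$ and $X_\perp$. Call $X$ *clutter-like* if its column space has dimension at most $d_1$ and meets $H_S$ only in $0$.

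In that case $X_S=B^TX_\perp$ for a unique $B$ with columns in the range of $X_\perp$. The nonzero singular values of $B$ are the nonzero cotangents of the principal angles. Volume correlation is the product of the sines of these angles [16]. Hence the smallest angle $\theta(X)$ and the volume correlation $\tau(X)$ satisfy
$$\cot\theta(X)=\|B\|,\qquad \tau(X)^2=1/\det(I+B^TB).\tag{2}$$

### B. The slit disc

For $q,h>0$, let $\kappa=\kappa(q,h)\in(0,1)$ be the elliptic modulus whose complete integrals satisfy $K'/K=h/(\pi q)$. We use the following classical facts [13].

The map $w=\kappa\operatorname{sn}^2u$ takes the rectangle $(0,K)\times(0,K'/2)$ conformally onto the upper half-disc. The bottom side goes to $[0,\kappa]$ and the top side to the semicircle. Thus $\varpi_\kappa(w)=2\operatorname{Im}u/K'$ is the harmonic measure of the unit circle in the disc slit along $[0,\kappa]$. Reading off its normal derivative on the slit gives, for $|w|\le1$,
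$$\varpi_\kappa(w)=1+\frac2{\pi K'}\int_0^K\log\left|\frac{w-\kappa\operatorname{sn}^2u}{1-w\kappa\operatorname{sn}^2u}\right|du.\tag{3}$$
Also
$$\lim_{y\downarrow0}\frac{\varpi_\kappa(-y)}{2\sqrt y}=\frac1{K'\sqrt\kappa},\qquad \varpi_\kappa(-y)\ge\frac4\pi\arctan\sqrt y ,\tag{4}$$
where the inequality follows by comparison with the slit $[0,1]$.

The Fourier series of $\operatorname{cn}$ at $0$, followed by Landen's transformation, gives $2\sqrt\kappa K=\pi\sum_{j\ge0}\operatorname{sech}\big((2j+1)\pi K'/4K\big)$. Therefore
$$\Psi(q,h)=\frac{\sqrt\kappa K}{\pi q}=\frac{\sqrt\kappa K'}h.\tag{5}$$

The function $\Psi$ decreases in $h$. Comparing the series and its derivative with geometric series shows that
$$\Psi\asymp\Big(\frac1q+\frac1h\Big)e^{-h/4q},\qquad |\partial_h\log\Psi|\le C\Big(\frac1q+\frac1h\Big),\qquad |\partial_q\log\Psi|\le C\Big(\frac1q+\frac h{q^2}\Big).\tag{6}$$
In particular $\Psi\le C/h$. Moreover $\Psi\sim e^{-h/4q}/q$ as $q/h\to0$, and $\Psi\sim\pi/(2h)$ as $q/h\to\infty$.

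## III. The Detector in a Noiseless Environment

### A. Main idea

Suppose that $\operatorname{rank}X_\perp\le d_1$. For a scale $R>0$ chosen below, define
$$A_X(w)=X_S(X_\perp^TX_\perp-Rw)^{-1}X_S^T=-\frac{E_X}{Rw}+\sum_{i=1}^{\operatorname{rank}X_\perp}\frac{a_ia_i^T}{x_i-w}.\tag{7}$$
The numbers $Rx_i$ are the nonzero eigenvalues of $X_\perp^TX_\perp$, and the $a_i$ are real vectors. The matrix $E_X=X_SP_{\ker X_\perp}X_S^T$ is the energy in $H_S$ that the clutter waveforms cannot explain.

If $X$ is clutter-like, then $E_X=0$ and $A_X(0)=B^TB$, so $\tau(X)^2=1/\det(I+A_X(0))$. If instead $X=\sqrt\rho SZ+\mathbf C$, then $E_X=\rho ZP_{\ker\mathbf C_\perp}Z^T$. As $m-d_1\to\infty$,
$$E_X\succeq(1-o(1))\,\rho\,(m-d_1)\,I\tag{8}$$
with probability tending to one, uniformly in the clutter. A target is therefore a pole of $A_X$ at the origin.

## IV. The Detector in a Noisy Environment

### A. Main idea

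For a suitable $R\asymp\sqrt{mn}$, the function $A_X$ can still be estimated accurately on most of the unit circle. The detector asks how large a volume correlation, and how large an angle, pure clutter could have while reproducing these estimates. Clutter can imitate a pole at the origin only by lying close to $H_S$. The fewer poles it has available, the closer it must lie.

### B. The proposed detector

Assume $1\le d_1\le\mu$. Write $\|b\|_X^2=b^TA_X(-1)b$.

- **Initial step.** Set $\delta=\min\{\frac1{36},\max\{\ell^{-2},(d_1/\mu)^{1/4}\}\}$, $d'=d_1/\delta^2$, and
$$R=(1+\delta)\Big(d'+\sqrt{(m+d')(N+d')}\Big),\qquad \eta=\sqrt\mu/\ell^9 .$$
Let $\Gamma=\{e^{i\phi}:|\sin\phi|\ge\delta\}$, with upper arc $\Gamma_+$. Let $\mathcal Z$ consist of the points of $M^{-3}(\mathbb Z+i\mathbb Z)$ with $\operatorname{Im}z\ge\eta$ and $|z|\le M$.

- **Step 1.** Put $t_m(z)=z\operatorname{tr}(Y_\perp^TY_\perp-z^2)^{-1}$ and $t_N(z)=t_m(z)-(N-m)/z$. For $w\in\Gamma_+$, choose $\hat z\in\mathcal Z$ minimizing $|(z+t_m(z))(z+t_N(z))-Rw|$, and set
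$$\hat A(w)=\frac{\hat z\,Y_S(Y_\perp^TY_\perp-\hat z^2)^{-1}Y_S^T-t_m(\hat z)I}{\hat z+t_m(\hat z)} .$$

- **Step 2.** With $C_0$ from Lemma 1, say that a matrix $X'$ *fits* if
$$|b^T(\hat A(w)-A_{X'}(w))b|\le\ell^{C_0}\Big(\frac{\|b\|_{X'}^2}{\sqrt\mu}+\frac{|b|^2}{\sqrt N}\Big)\quad\text{for all }w\in\Gamma_+,\ b\in\mathbb R^{d_2}.\tag{9}$$
Let $T$ and $\hat\theta$ be the suprema of $\tau(X')$ and $\theta(X')$ over the clutter-like $X'$ that fit. Both are $0$ if none fits.

- **Step 3.** Declare a target if $\hat\theta<\theta$.

*Remark 1.* Always $\sqrt{mN}\le R\le C\sqrt{mn}$, and $R\sim\sqrt{mn}$ if $d_1=o(\mu)$. For $d_2=1$ we have $T=\sin\hat\theta$.

*Remark 2.* Like [1], the detector needs no target-free training data. Unlike [1], it uses the noise variance and an upper bound on the clutter rank, in place of the exact signal dimension. Step 2 is a nonconvex search, and we make no claim about its running time.

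### C. Theoretical properties

**Theorem 1.** *Let $Y=X+W$, where $X$ is any fixed matrix with $\operatorname{rank}X_\perp\le d_1\le\mu$. The following statements hold with probability at least $1-e^{-\ell^2/2}$.*

*(a) If $X$ is clutter-like, then $\hat\theta\ge\theta(X)$ and $T\ge\tau(X)$. For fixed $\epsilon>0$, if the nonzero eigenvalues of $X_\perp^TX_\perp$ are at least $C_\epsilon R/\ell^2$, then also $T^2\le(1+\epsilon)\tau(X)^2$.*

*(b) Suppose that $E_X\succeq EI$ with $E>0$, and that*
$$h:=(1-18\delta)\big(\log\min\{\sqrt\mu,\,E/\sqrt m\}-C_1\log\ell\big)>0 .$$
*Then*
$$T^2\le\Big(1+\frac{4h^2E}{\pi^2R}\Big)^{-d_2},\qquad \cot\hat\theta\ge\frac{\sqrt{E/R}}{\Psi(d_1/d_2,h)} .$$

To compare with [1], fix $\rho$ and $\epsilon$. By (8), Theorem 1 gives $T^2\le\epsilon^{d_2}$ once $m\ge2d_1+Cn/(\rho^2\epsilon^2\log^4n)$. This requires no gaps between signal eigenvalues and no assumption on the power or law of the clutter. The bound on $\hat\theta$ is optimal, as the next theorem shows.

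**Theorem 2.** *Fix $\theta\in(0,\pi/2)$ and $\epsilon\in(0,1)$. Let $n\to\infty$ with $d_1/\log\log n\to\infty$ and $d_1=o(\mu)$. Assume that $d_2$ divides $d_1$, or that $d_1^2/\log n\to\infty$. Let $\rho_*$ be the unique solution of (1) in $(m^{-1/2},\infty)$.*

*(a) If $\rho\ge(1+\epsilon)\rho_*$, both error probabilities of the detector tend to zero, uniformly in the clutter.*

*(b) If $\rho\le(1-\epsilon)\rho_*$, the risk tends to one. This remains true if the clutter columns are required to be independent and identically distributed Gaussian vectors.*

**Corollary 1.** *Fix $\rho>0$ and $\theta\in(0,\pi/2)$, and let $m_*$ be the least sample size with risk at most $1/2$. Assume that $d_2$ divides $d_1$, or that $d_1^2/\log n\to\infty$. Then, with $q=d_1/d_2$,*
$$m_*\sim\frac{\cot^4\theta}{\rho^2}\times\begin{cases}n^{2q/(2q+1)}/q^4,&\log\log n\ll q\ll\log n,\\[3pt] \dfrac n{(2q)^4}\Big(\sum_{j\ge0}\operatorname{sech}\dfrac{2j+1}{8c}\Big)^4,&q\sim c\log n,\ \ 0<c<\infty,\\[6pt] \pi^4n/\log^4n,&\log n\ll q\ll n/\log^4n.\end{cases}$$
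*If $d_1\gg n/\log^4n$, then $m_*\sim d_1$.*

In the last regime, the noiseless breakpoint $d_1+1$ identified in [1] remains correct to first order in noise.

## V. Conclusion

The volume correlation guarantee of [1] extends, with a new statistic, to clutter of arbitrary power and distribution. The associated detector attains the exact boundary (1). We have not determined the constant in $m_*$ when $d_1=O(\log\log n)$, when $d_1\asymp n/\log^4n$, or when $d_1=O(\sqrt{\log n})$ is not a multiple of $d_2$. The results concern large $n$, and the powers of $\log n$ in the detector have not been optimized.

## Appendix: Proofs

Lemmas 1 and 2 give Theorem 1. Lemmas 3–5 supply the lower bound in Theorem 2.

### A. Removing the noise

**Lemma 1.** *There is $C_0$ such that, in the setting of Theorem 1, $X$ fits with probability at least $1-e^{-\ell^2/2}$.*

*Proof.* In this proof, $\lesssim$ hides a factor $\ell^C$. We use the Gaussian inequality [15]
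$$\|f-\mathbb Ef\|_p\le C\sqrt p\,\big\||\nabla f|\big\|_p,\qquad p\ge2.\tag{10}$$

*Step 1: the mean resolvent.* For $\operatorname{Im}z\ge\eta$, put $\omega_1=z+\mathbb Et_m$, $\omega_2=z+\mathbb Et_N$, $\omega=\omega_1\omega_2$, and
$$G=\begin{pmatrix}-z&Y_\perp\\Y_\perp^T&-z\end{pmatrix}^{-1},\qquad G^0=\begin{pmatrix}-\omega_1&X_\perp\\X_\perp^T&-\omega_2\end{pmatrix}^{-1}.$$
Then $t_m=\operatorname{tr}G_{22}$, $t_N=\operatorname{tr}G_{11}$, $\operatorname{Im}\omega_i\ge\eta$, and $G^0_{22}=\omega_1(X_\perp^TX_\perp-\omega)^{-1}$. For real $v$,
$$\eta|Gv|^2\le\operatorname{Im}v^TGv,\qquad \eta|G^0v|^2\le\operatorname{Im}v^TG^0v.\tag{11}$$
The gradient of $t_m$ in $W_\perp$ has norm $\|(G^2)_{12}\|_F\le\sqrt\mu/\eta^2$. Gaussian integration by parts gives
$$\mathbb EG-G^0=G^0\,\mathbb E[DG],\qquad D=(t_m-\mathbb Et_m)I+\begin{pmatrix}0&G_{12}\\G_{21}&0\end{pmatrix},$$
and (10) gives $\mathbb E\|D\|^2\lesssim1/\mu$.

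By Cauchy–Schwarz and (11), $|v^T(\mathbb EG-G^0)v|$ is $\lesssim\mu^{-1}$ times the geometric mean of $\operatorname{Im}v^T\mathbb EGv$ and $\operatorname{Im}v^TG^0v$. These two numbers are therefore within a factor $2$ of each other, and
$$|v^T(\mathbb EG-G^0)v|\lesssim\mu^{-1}\min\{\operatorname{Im}v^T\mathbb EGv,\ \operatorname{Im}v^TG^0v\}.\tag{12}$$

*Step 2: the range of $\omega$.* Let $\mathcal A=\{\omega:|\omega|\ge R,\ \operatorname{Im}\omega\ge\delta|\omega|\}$. Let $\sum_m$ and $\sum_N$ run over the eigenvalues $u$ of $X_\perp^TX_\perp$ and $X_\perp X_\perp^T$, respectively. For $k\in\{m,N\}$ define
$$p_k=1-\sum\nolimits_k\frac1{u-\omega},\qquad s_k=\sum\nolimits_k\frac1{|u-\omega|^2},\qquad s=\sum\nolimits_m\frac u{|u-\omega|^2},\qquad \psi=\omega p_mp_N .$$
Since $p_k=1-s+\bar\omega s_k$,
$$\operatorname{Im}\psi=\operatorname{Im}\omega\,\big[(1-s)^2-|\omega|^2s_ms_N\big].$$
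On $\mathcal A$ we have $|u-\omega|\ge\delta\max\{u,|\omega|\}$, and at most $d_1$ eigenvalues are nonzero. Hence $s\le d'/|\omega|$ and $|\omega|^2s_k\le k+d'$. The choice of $R$ gives $s+|\omega|\sqrt{s_ms_N}\le1/(1+\delta)$, so
$$\operatorname{Im}\psi\ge\delta^3|\omega|/4\quad\text{on }\mathcal A.\tag{13}$$

Suppose that $\omega(z)\in\mathcal A$. Assume $m\le N$; otherwise transpose. Summing (12) over the second block gives $\omega_1p_m=z+e$ with $|e|\le1$. The identities $\omega p_N=\omega p_m+N-m$ and $z(\omega_1-\omega_2)=N-m$ then give
$$\psi-z^2=e\,(z+p_m\omega_2).$$
Here $|p_m|\le2/\delta$, $|\omega_2|\le|\omega|/\eta$, and $|\psi|\le4|\omega|^2/(\delta^2\mu)$. It follows that $|z|\le3|\omega|/(\delta\sqrt\mu)$, and then that
$$\operatorname{Im}\psi\le\frac{|\omega|}{\delta\sqrt\mu}\big(6\operatorname{Im}z+3+2\ell^9\big).$$
By (13) and $\delta\ge\ell^{-2}$, we get $\operatorname{Im}z\ge2\eta$.

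The map $\omega$ is holomorphic on $\{\operatorname{Im}z\ge\eta\}$, and $\omega(z)\sim z^2$ at infinity. Its image therefore meets $\mathcal A$ in a nonempty closed set. This set is also relatively open, because its preimages are interior points. As $\mathcal A$ is connected, the image contains $\mathcal A$.

For $w\in\Gamma_+$, a preimage of $Rw$ has $\operatorname{Im}z\ge2\eta$ and $|z|\le M/2$. Since $|\omega_i'|\le2M$, a nearest point $z\in\mathcal Z$ satisfies $|\omega(z)-Rw|\le R/\mu$.

*Step 3: fluctuations.* Fix $b$, and put $x=X_S^Tb$, $\xi=W_S^Tb$ and $v=(0,x)$. By (11), $|\nabla v^TGv|\le\operatorname{Im}(v^TGv)/\eta$. Apply (10) with $p=\ell^2$ and absorb the centred term into the left side. This bounds the $L^p$ fluctuation of $v^TGv$ by $C\ell\operatorname{Im}(v^T\mathbb EGv)/\eta$.

Apply (10) also to $t_m$ and, conditionally on $W_\perp$, to the forms in $\xi$. Together with (12), this shows that outside an event of probability $Ce^{-\ell^2}$,
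$$|t_m-\mathbb Et_m|\le1,\qquad |x^T(G_{22}-G^0_{22})x|\lesssim\mu^{-1/2}|x^TG_{22}^0x|,$$
$$|x^TG_{22}\xi|\lesssim|Gv|\,|b|,\qquad \big|\xi^TG_{22}\xi-|b|^2t_m\big|\lesssim\|G_{22}\|_F|b|^2 .$$
Take a union bound over the $O(M^8)$ points of $\mathcal Z$. The first estimate and Step 2 give $|\omega(\hat z)-Rw|\lesssim R/\sqrt\mu$. Since $|u-Rw|\ge\delta(u+R)/2$ for $u\ge0$, at $\hat z$ we have
$$|x^TG^0_{22}x/\omega_1|\lesssim\|b\|_X^2,\qquad |x^TG^0_{22}x/\omega_1-b^TA_X(w)b|\lesssim\|b\|_X^2/\sqrt\mu .$$

We also claim that $|\omega_1|\gtrsim\sqrt N$ and $\|G_{22}\|_F/|\omega_1|\lesssim N^{-1/2}$ at $\hat z$.

- If $m>N$, use $|\omega_1|\ge\eta$ and $\|G_{22}\|_F^2\le\operatorname{Im}t_m/\eta\le2|\omega_1|/\eta$.
- If $m\le N$, then $\|G_{22}\|_F\lesssim1$ and $|z|+\sqrt m\lesssim|\omega_1|$. The identity $N-m=z(\omega_1-\omega_2)$ gives $N\lesssim|\omega_1|^2+\sqrt{mN}\lesssim|\omega_1|^2+\sqrt N|\omega_1|$, which proves the claim.

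Finally, (11) gives $|Gv||b|/|\omega_1|\lesssim\|b\|_X|b|(\mu N)^{-1/4}$. Expanding $(x+\xi)^TG_{22}(x+\xi)$ now proves (9) for the fixed $b$, simultaneously for all $w$.

To obtain all $b$, put $\Delta=A_X(-1)/\sqrt\mu+I/\sqrt N$. Apply the result to the deterministic vectors $\Delta^{-1/2}(e_i+e_j)$, $1\le i,j\le d_2$, and polarize. ∎

### B. An extremal inequality

**Lemma 2.** *Let $A,A'$ be $d\times d$ rational matrix functions, finite off $[0,\infty)$, with $A$ invertible there. Let $\Pi$ be a polynomial such that $p_t=\Pi\det(A'+tA)$ is a polynomial of degree at most $2qd$ for every $t$. Assume that for $t>0$ all zeros of $p_t$ lie in $[0,\infty)$.*

*Suppose that the eigenvalues $\lambda_i$ of $A^{-1}A'$ satisfy $|\lambda_i-1|\le e^{-h_0}<1$ on $\Gamma$. Put $h=(1-18\delta)h_0$, $\kappa=\kappa(q,h)$ and*
$$U=\sum_{i=1}^d\log\left|\frac{1+\sqrt{\lambda_i}}{1-\sqrt{\lambda_i}}\right|,\qquad \operatorname{Re}\sqrt{\lambda_i}\ge0 .$$
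*Then $U(-y)\ge d\,h\,\varpi_\kappa(-y)$ for $0<y\le1/2$.*

*Proof.* On the upper half-disc define
$$Q(w)=\frac{\sqrt{(\kappa-w)(1-\kappa w)/(-w)}}{(w+y)(1+yw)},\qquad \Lambda(w)=-c_y\operatorname{Re}\int_{-1}^wQ .$$
The root is positive on $(-1,0)$, and $c_y>0$ makes the residue of $c_yQ$ at $-y$ equal to one. The boundary behaviour is as follows.

- On $(-1,0)$, $Q$ is real.
- On $(0,\kappa)$, $Q=i|Q|$. So $\Lambda$ equals a constant $\Lambda_0$ there and increases away from the axis.
- On $(\kappa,1)$, $Q>0$, so $\Lambda$ decreases.
- On the semicircle, $Q\,dw=i|1-\kappa w|\,|1+yw|^{-2}d\phi$, so $\Lambda=0$.

Extend $\Lambda$ by reflection, and by zero outside the disc. Then $0\le\Lambda\le\Lambda_0$ on $[0,\infty)$, and $\Lambda\ge0$ everywhere by the minimum principle. Its Laplacian is $2\pi(\nu_0+\nu_1-\delta_{-y})$. Here $\nu_0\ge0$ has a density on $[0,\kappa]$, and $\nu_1$ has a density on the circle that is a positive multiple of $|1-\kappa w|/|1+yw|^2$.

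This last function is at most $8$ and has mean at least $4/9$. The complement of $\Gamma$ is at most a fraction $\delta$ of the circle. Hence
$$\nu_1(\Gamma)\ge(1-18\delta)|\nu_1|.\tag{14}$$

Put $\mathcal J(f)=f(-y)-\int f\,d(\nu_0+\nu_1)$. Since $\Lambda$ has compact support, $\mathcal J(1)=0$ and $\mathcal J(\log|\cdot-x|)=-\Lambda(x)$. The measure in (3) has mass $2q/h$, so applying $\mathcal J$ to (3) gives
$$h\,\varpi_\kappa(-y)=h|\nu_1|-2q\Lambda_0.\tag{15}$$

If $p_{-1}(-y)=0$, then $U(-y)=\infty$ and we are done. Otherwise, factoring the polynomials gives
$$\mathcal J(\log|p_{-1}|)\le0,\qquad \mathcal J(\log|p_t|)\ge-2qd\Lambda_0\quad(t>0).$$
The probability measure $\vartheta(dt)=dt/(\pi\sqrt t(1+t))$ on $(0,\infty)$ satisfies $\int\log|\lambda+t|\,\vartheta(dt)=2\log|1+\sqrt\lambda|$. Therefore
$$U=\int\log|p_t/p_{-1}|\,\vartheta(dt)$$
outside a finite set. On the closed disc, $\log|p_t|$ is bounded above by a constant plus $d\log(1+t)$. Tonelli's theorem thus yields $\mathcal J(U)\ge-2qd\Lambda_0$.

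We have $U\ge0$ wherever it is defined. On $\Gamma$ we have $U\ge dh_0$, because $|1-\sqrt\lambda|/|1+\sqrt\lambda|\le|1-\lambda|$. Hence $U(-y)\ge dh_0\nu_1(\Gamma)-2qd\Lambda_0$, and (14) and (15) finish the proof. ∎

### C. Proof of Theorem 1

Work on the event of Lemma 1. The lower bounds in (a) hold because $X$ itself fits.

Let $X'$ be any clutter-like matrix that fits, with matrix $B'$ as in (2). For $x\ge0$, the number $(\operatorname{Re}+\operatorname{Im})\frac1{x-i}$ lies between $\frac1{1+x}$ and $\frac2{1+x}$. So (9) at $w=i$ gives $\|b\|_{X'}^2\le3\|b\|_X^2+3\ell^{C_0}|b|^2/\sqrt N$. Consequently
$$|b^T(A_{X'}-A_X)b|\le4\ell^{C_0}\big(\|b\|_X^2/\sqrt\mu+|b|^2/\sqrt N\big)\quad\text{on }\Gamma.\tag{16}$$
Since the matrices are symmetric, (16) extends to complex $b$, with $b^*$ in place of $b^T$.

For $e^{i\phi}\in\Gamma_+$ and $x\ge0$,
$$\operatorname{Im}\frac{e^{i\phi/2}}{x-e^{i\phi}}=\frac{(1+x)\sin(\phi/2)}{|x-e^{i\phi}|^2}\ge\frac\delta{2(1+x)} .$$
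Thus, on $\Gamma$ and for every $\beta\ge0$,
$$|\beta+b^*A_Xb|\ge\tfrac\delta2\big(\beta+\|b\|_X^2\big).\tag{17}$$

*Part (b).* We have $\|b\|_X^2\ge E|b|^2/R$. Test (16) and (17) on an eigenvector of $A_X^{-1}A_{X'}$. Its eigenvalue satisfies
$$|\lambda-1|\le\ell^{C_1}/\min\{\sqrt\mu,E/\sqrt m\}\quad\text{on }\Gamma .$$

By (7), $A_{X'}+tA_X$ is a sum of at most $2d_1+d_2$ rank-one terms with linear denominators. Let $\Pi$ be the product of these denominators. By Cauchy–Binet, $\deg p_t\le2d_1$. For $t>0$, the matrix $A_{X'}+tA_X$ is positive definite on the negative axis and has definite imaginary part off the real axis. So Lemma 2 applies with $d=d_2$ and $q=d_1/d_2$.

At $-y$ we have $A_X\succeq EI/(Ry)$ and $A_{X'}\preceq B'^TB'$. For small $y$, therefore,
$$2\operatorname{artanh}\big(\|B'\|\sqrt{yR/E}\big)\ge h\,\varpi_\kappa(-y).$$
Letting $y\downarrow0$ and using (4) and (5) gives $\|B'\|\ge\sqrt{E/R}/\Psi(q,h)$.

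Now apply the same argument to the scalar functions $b^TA_Xb$ and $b^TA_{X'}b$, for a real unit vector $b$, with $d=1$ and $q=d_1$. The inequality in (4) gives $|B'b|\ge(2h/\pi)\sqrt{E/R}$. By (2), this is the bound on $T$.

*Upper bound in (a).* For a real unit vector $b$, apply Lemma 2 to $A=1+b^TA_Xb$ and $A'=1+b^TA_{X'}b$, with $d=1$ and $q=d_1$. By (16) and (17), we may take $h_0\ge c\ell$. With (4), this gives $A'(-y)\ge\tanh^2(c\ell\sqrt y)\,A(-y)$. Hence
$$I+B'^TB'\succeq\frac{\tanh^2(c\ell\sqrt y)}{1+y/\min_ix_i}\,(I+B^TB).$$
Take $y=L/\ell^2$ with $L$ a large constant, and then take $C_\epsilon$ much larger than $L$. Taking determinants proves the claim. ∎

### D. Lemmas for the lower bound

**Lemma 3.** *Let $q$ be an integer, let $q$ and $h$ be sufficiently large, and put $r=2q$ and $\kappa=\kappa(q,h)$. There are nodes $0=w_0<\dots<w_r<\kappa$ and weights $c_j$ of sign $(-1)^j$ such that:*

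1. *$c_0=1$, $|c_1|\ge1$, and $|c_j|\le2$ for all $j$;*
2. *$\sum_jc_j/(w-w_j)$ has no zero in the unit disc and has modulus at most $Cq^2e^{-h}$ on the unit circle;*
3. *the sum of $|c_j|/w_j$ over odd $j$, and the sum over even $j\ge2$, are both at most $(1+\frac1{4q})^2/\Psi(q,h)^2$.*

*Proof.* Let $a=2K/(2r+1)$. Since $\min\{K,K'\}\le2$, we have $c/q\le a\le C(1/q+1/h)$. Put
$$T_j=\sqrt\kappa\operatorname{sn}(ja),\qquad w_j=T_j^2,\qquad P_j=T_1\cdots T_j ,$$
and define $c_j$ by the partial fraction expansion
$$\frac{P_r^2}w\prod_{i=1}^r\frac{1-w_iw}{w_i-w}=\sum_{j=0}^r\frac{c_j}{w-w_j}.$$
Then $c_0=1$ and the signs alternate. The left side has no zero in the disc and has modulus $P_r^2$ on the circle.

The addition theorem for $\operatorname{sn}$ gives $(w_i-w_j)/(1-w_iw_j)=T_{i-j}T_{i+j}$. The symmetry $T_{2r+1-j}=T_j$ gives $P_{r-j}P_{r+j}=P_r^2$. Hence, for $j\ge1$,
$$|c_j|=(1-T_j^4)\,\frac{T_{2j}}{T_j}\,\frac{P_r^2}{P_{r-j}P_{r+j}}=2\operatorname{cn}(ja)\operatorname{dn}(ja).$$
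This proves the first assertion.

Let $x=\operatorname{sn}u$ with $0<u<K$. Cauchy–Schwarz in the elliptic integral, together with $\operatorname{artanh}x\le x/\sqrt{1-x^2}$, gives
$$u^2\le\operatorname{artanh}(x)\,\frac{\operatorname{artanh}(\kappa x)}\kappa\le\frac{\operatorname{sn}^2u}{\operatorname{cn}u\operatorname{dn}u}.$$
Thus $|c_j|/w_j\le2/(\kappa j^2a^2)$. Both sums in the third assertion are at most $\pi^2/(4\kappa a^2)$, which is the stated bound by (5).

It remains to bound $P_r^2$. Evaluating (3) at $0$ gives $\int_0^K\log(\kappa\operatorname{sn}^2u)\,du=-\pi K'/2$. Use the monotonicity of $\operatorname{sn}$ on $[0,K]$, its symmetry about $K$, and $\operatorname{sn}u\ge u/2$ on $[0,1]$. These give
$$\log P_r^2\le\frac1a\int_a^{K+a/2}\log(\kappa\operatorname{sn}^2u)\,du\le-h-\frac{\pi K'}{4K}+\log\frac C{a^2\sqrt\kappa}.$$
Finally, $\sqrt\kappa\ge ce^{-\pi K'/4K}$. This follows from (5) when $K\le2$, and $\kappa$ is bounded below otherwise. The second assertion follows. ∎

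The odd nodes will describe pure clutter, and the even nodes a target with clutter. The next lemma joins the two configurations while keeping all moments nearly constant.

**Lemma 4.** *In the setting of Lemma 3, put $w_{r+1}=\kappa$ and $c_{r+1}=0$. There are smooth functions $z_i(t)$ and $\sigma_i(t)$ on $[0,1]$, for $0\le i\le q$, such that:*

1. *$z_i$ decreases from $w_{2i+1}$ to $w_{2i}$;*
2. *$\sigma_i$ runs from $|c_{2i+1}|$ to $|c_{2i}|$, is positive for $t>0$, and has $O(q)$ monotone pieces;*
3. *$1\le\sum_i\sigma_i\le2q+1$;*
4. *$|\frac d{dt}\sum_i\sigma_iz_i^k|\le Ce^{2/(1-\kappa)}q^2e^{-h}$ for every integer $k\ge0$.*

*Proof.* Let $D_0=\prod_i(w-w_{2i+1})$ and $\Phi_0=\sum_i|c_{2i+1}|/(w-w_{2i+1})$. Define $D_1$ and $\Phi_1$ in the same way from the even nodes. Put
$$D_t=(1-t)D_0+tD_1,\qquad \Phi_t=\frac{(1-t)D_0\Phi_0+tD_1\Phi_1}{D_t}=\sum_i\frac{\sigma_i(t)}{w-z_i(t)} .$$
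For $0<t<1$, the polynomial $D_t$ changes sign on each interval $(w_{2i},w_{2i+1})$, so it has exactly one simple zero $z_i(t)$ there. The relation $t=D_0(z_i)/(D_0-D_1)(z_i)$ shows that $z_i$ is injective, hence monotone. It also shows that $\sigma_i$ is a rational function of $z_i$ of degree $O(q)$, which bounds the number of monotone pieces.

At $z_i$ the numerator of $\Phi_t$ equals $tD_1(\Phi_1-\Phi_0)$, which is nonzero by Lemma 3. So $\sigma_i$ keeps the positive sign that it has at $t=1$. The sum $\sum_i\sigma_i$ is affine in $t$, which gives the third assertion.

Finally, $\partial_t\Phi_t=(\Phi_1-\Phi_0)D_0D_1/D_t^2$. On the unit circle,
$$\frac{|D_0D_1|}{|D_t|^2}\le\prod_i\Big(1+\frac{w_{2i+1}-w_{2i}}{1-\kappa}\Big)^2\le e^{2/(1-\kappa)} .$$
The quantities in the fourth assertion are the Laurent coefficients of $\partial_t\Phi_t$ at infinity, so Lemma 3 bounds them. ∎

For a function of $(y,V)\in\mathbb R^m\times\mathbb R^{N\times m}$, let $\mathcal L=\nabla_V^T\nabla_V$. This is an $m\times m$ matrix of commuting differential operators.

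**Lemma 5.** *Let $F$ be smooth with bounded derivatives and $|F|\le1$. Evaluate it at a random signal plus standard Gaussian noise $(\xi,W_\perp)$. Let $g\sim\mathcal N(0,I_m)$, and suppose that the noise is independent of the pair formed by $g$ and the signal. Put*
$$I_k=\mathbb E[\nabla_y^T\mathcal L^k\nabla_yF],\quad I_k^{(1)}=\mathbb E[g^T\mathcal L^k\nabla_yF],\quad I_k^{(2)}=\mathbb E[g^T\mathcal L^kg\,F],\quad H_k=\mathbb E[\operatorname{tr}\mathcal L^k\,F].$$
*For $k^2\le\mu$, each of $|I_k|$, $|I_k^{(1)}|$ and $|I_k^{(2)}-H_k|$ is at most $C\sqrt m\,(mN)^{k/2}$. If also $k\ge1$, then $|H_k|\le C\sqrt k\,(mN)^{k/2}$.*

*Proof.* Let $\sum_\alpha b_\alpha x^\alpha$ be the monomial expansion of $\xi^T(W_\perp^TW_\perp)^k\xi$, $g^T(W_\perp^TW_\perp)^k\xi$ or $g^T(W_\perp^TW_\perp)^kg$, respectively. After integration by parts in the noise, each of the first three quantities equals $\mathbb E[F\sum_\alpha b_\alpha\mathrm{He}_\alpha]$, where the $\mathrm{He}_\alpha$ are Hermite polynomials in $(g,\xi,W_\perp)$. Its square is therefore at most $\sum_\alpha\alpha!\,b_\alpha^2$.

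Each term of the matrix product is a chain of $2k+2$ factors, with $k+1$ column indices and $k$ row indices. The sum $\sum\alpha!\,b_\alpha^2$ counts chains together with reorderings of their labelled factors that again form such a chain.

A reordering is determined by its first factor, for which there are at most two choices, and by a pairing of the factors at each index value. A value used $j$ times admits $(2j-1)!!$ pairings. Summing the product of these numbers over all column sequences gives $\mathbb E|g|^{2k+2}=m(m+2)\cdots(m+2k)$, and the row sequences are treated in the same way. Hence
$$\sum_\alpha\alpha!\,b_\alpha^2\le2(m+2k)^{k+1}(N+2k)^k\le Cm(mN)^k.$$
For $H_k$ the chain is closed, with $k$ indices of each kind and $2k$ choices of first factor. The count is at most $2k(m+2k)^k(N+2k)^k$. ∎

### E. Proof of Theorem 2

The right side of (1) is continuous and nonincreasing in $\rho$, and it diverges as $\rho\downarrow m^{-1/2}$. So $\rho_*$ exists and is unique.

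Put $h_*=\log(\sqrt m\min\{1,\rho_*\})\le C\ell$. Since $q\to\infty$, (6) gives $\rho_*\sqrt m\ge n^{1/2-o(1)}$, and hence $h_*\asymp\ell$. Then $\Psi(q,h_*)\to0$, so $\rho_*\sqrt m\le\sqrt N$ and
$$e^{h_*}=\min\{\sqrt\mu,\rho_*\sqrt m\}.$$

**Part (a).** Condition on $X=Y-W$. Theorem 1(a) controls false alarms.

With a target present, (8) lets us apply Theorem 1(b) with $E=(1+\epsilon/2)\rho_*m$. Its parameter satisfies $h\ge h_*-C(\log\ell+\delta\ell)$. We have $\delta\to0$, and either $\delta=\ell^{-2}$ or $d_1\ge\mu/\ell^8$. The loss in $h$ is therefore $o(\min\{q,h_*\})$, and (6) gives $\Psi(q,h)\le(1+o(1))\Psi(q,h_*)$. Since $R\sim\sqrt{mn}$, we get $\cot^2\hat\theta\ge(1+\epsilon/2-o(1))\cot^2\theta$, so the target is declared.

**Part (b).** By passing to subsequences, assume that $q/\ell$ has a limit in $[0,\infty]$. If the limit is infinite, replace $q$ by a sufficiently large constant multiple of $\ell$, keeping $h_*$ unchanged. This shrinks the clutter class and lowers $\Psi(q,h_*)^2$ by a factor no smaller than $1-\epsilon/2$. So we may assume $q=O(\ell)$ and
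$$\rho\le\rho_*,\qquad \rho\le(1-\epsilon/2)\cot^2\theta\sqrt{n/m}\,\Psi(q,h_*)^2 .\tag{18}$$

*Step 1: a path of nodes and weights.* We use Lemmas 3 and 4 with parameters $q_0$ and $h=h_*+10\log\ell$. In addition to the weighted moments, we must control the unweighted power sums, through
$$\mathcal T=\sum_{k\ge1}\int\Big|\frac d{dt}\sum_{\text{nodes }z}z^k\Big|\,dt .$$

- *Case $q=o(\ell)$.* Take $q_0=\lfloor q\rfloor$, so that $\kappa\to0$. Precede the path of Lemma 4 by a stage in which the node of weight zero moves from $0$ to $\kappa$. In each stage the nodes move monotonically through disjoint subintervals of $[0,\kappa]$. Hence $\mathcal T\le2\sum_{k\ge1}\kappa^k\to0$.

- *Case $q\asymp\ell$.* Take $q_0=\lfloor q-\sqrt q\rfloor-2$, so that $\kappa$ stays bounded away from $1$. Split $\{0,\dots,q_0\}$ into at most $\sqrt q+1$ consecutive blocks of size at most $\lceil\sqrt q\rceil$. For a block with first index $i_0$, add a node of weight zero at
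$$\tilde z(t)=w_{2i_0}+\sum_{i\in\text{block}}\big(w_{2i+1}-z_i(t)\big).$$
It stays within the span of the block's intervals. That span has length $O(q^{-1/2})$, since consecutive $w_j$ differ by $O(1/q)$. The block contributes $k\sum_iz_i'(z_i^{k-1}-\tilde z^{k-1})$ to the derivative of the $k$th power sum. Hence $\mathcal T\le Cq^{-1/2}\sum_{k\ge2}k^2\kappa^{k-2}\to0$.

In both cases each end of the path has at most $q$ nonzero nodes. Also $\Psi(q_0,h)\sim\Psi(q,h_*)$, by (6) and the assumptions on $d_1$.

*Step 2: the two priors.* From now on $i$ ranges over all nodes, including the added ones. Put $\alpha_i=\sqrt{\rho\sigma_i}$ and $\beta_i=z_i/\sqrt{mN}$. Let $s_1,\dots,s_{d_2}$ be the columns of $S$. Take independent standard Gaussian vectors $g_{li}\in\mathbb R^m$ and $v_{li}\in H_S^\perp$, and set
$$Y=\sum_{l,i}\Big(\alpha_i(t_l)\,s_l+\sqrt{\beta_i(t_l)}\,v_{li}\Big)g_{li}^T+W.$$
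When all $t_l$ are at the start of the path there is no target. When all are at its end, the node $w_0=0$ of weight one supplies a target of power $\rho$. At either end, conditionally on the $v_{li}$, the remaining terms form clutter with independent, identically distributed Gaussian columns and rank at most $d_1$.

There are $O(\ell)$ vectors $v_{li}$, so their Gram matrix is $N(I+o(1))$ with probability tending to one. On this event, Cauchy–Schwarz bounds the squared cotangent of the smallest clutter angle by
$$(1+o(1))\sum_{z_i>0}\frac{\alpha_i^2}{N\beta_i}\le(1+o(1))\frac{\rho\sqrt{m/N}}{\Psi(q_0,h)^2}<\cot^2\theta ,$$
by Lemma 3 and (18). Conditioning on this event makes both priors admissible and changes the laws of $Y$ by $o(1)$ in total variation. It remains to compare the unconditioned laws.

*Step 3: the derivative along the path.* Vary one $t=t_l$ at a time. Condition on the variables belonging to the other indices $l$, and drop $l$ from the notation. The relevant row of $Y$ is $y=\sum_i\alpha_ig_i+\xi$, and we take $V=Y_\perp$.

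Let $F$ be as in Lemma 5, and write $I^{(1)}_{k,i}$ and $I^{(2)}_{k,i}$ for its quantities with $g=g_i$. Integration by parts in $g_i$ and $v_i$ gives
$$\frac d{dt}\mathbb EF=\sum_i\Big(\alpha_i'I^{(1)}_{0,i}+\tfrac12\beta_i'I^{(2)}_{1,i}\Big),$$
together with the recurrences
$$I^{(1)}_{k,i}=\alpha_iI_k+\beta_iI^{(1)}_{k+1,i},\qquad I^{(2)}_{k,i}=H_k+\alpha_iI^{(1)}_{k,i}+\beta_iI^{(2)}_{k+1,i}.\tag{19}$$
Iterating (19) up to order $J=\lceil\ell^2\rceil$ yields
$$\frac d{dt}\mathbb EF=\frac12\sum_{k=0}^{J-1}I_k\Big(\sum_i\alpha_i^2\beta_i^k\Big)'+\sum_{k=1}^{J-1}\frac{H_k}{2k}\Big(\sum_i\beta_i^k\Big)'+\mathcal R,\tag{20}$$
where
$$\mathcal R=\sum_i\Big[\alpha_i'\beta_i^JI^{(1)}_{J,i}+\tfrac12\beta_i'\beta_i^{J-1}\big(I^{(2)}_{J,i}+(J-1)\alpha_iI^{(1)}_{J,i}\big)\Big].$$

By Lemma 4, each $\alpha_i$ has total variation $O(q\sqrt{\rho q})$. Lemma 5 therefore gives $\int|\mathcal R|\,dt\le n^C\kappa^{J-1}\to0$. It also bounds the integral of the second sum in (20) by $C\mathcal T\to0$.

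For the first sum, note that at every time some $i$ has $\alpha_i^2\ge\rho/(q_0+1)$. By (19),
$$\alpha_i^2I_k=\big(I^{(2)}_{k,i}-H_k\big)-\beta_i\big(2I^{(2)}_{k+1,i}-H_{k+1}\big)+\beta_i^2I^{(2)}_{k+2,i}.$$
Applying Lemma 5 to this identity, and also directly to $I_k$, gives
$$\rho\,|I_k|\le Cq\min\{1,\rho\}\sqrt m\,(mN)^{k/2}\le Cq\,e^{h_*}(mN)^{k/2}.$$
By the fourth assertion of Lemma 4, the first sum in (20) is at most $CJq^3e^{h_*-h}\le C\ell^{-5}$.

These bounds are uniform in $F$. Summing over the $d_2$ rows shows that the total variation distance between the two laws of $Y$ tends to zero. The risk therefore tends to one. ∎

### F. Proof of Corollary 1

Discarding samples preserves the clutter class, so the risk is nonincreasing in $m$.

In the first three regimes, let $m_0$ solve
$$m_0=\rho^{-2}\,n\cot^4\theta\;\Psi\big(q,\tfrac12\log m_0\big)^4 .$$
By (6), $m_0=n^{1-o(1)}$ and $d_1=o(m_0)$. Bounded changes in $h$ alter $\Psi$ by a factor $1+o(1)$. So at $m\sim(1\pm\epsilon)m_0$ we have $\rho_*\sim\rho/\sqrt{1\pm\epsilon}$, and Theorem 2 gives $m_*\sim m_0$. The three formulas follow from the series in (1) and its two limits in Section II-B.

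Now let $d_1\gg n/\ell^4$ and $m=\lceil(1+\epsilon)d_1\rceil$. Apply Theorem 1(b) with $E=\epsilon\rho d_1/2$, which is valid by (8). Here $h\ge c\ell$, so $\cot\hat\theta\ge c\ell(d_1/n)^{1/4}\to\infty$, and the risk tends to zero.

Conversely, let $m\le d_1$, and fix $O\in\mathbb R^{N\times m}$ with orthonormal columns. The matrix with blocks $X_S=\sqrt\rho Z$ and $X_\perp=LO$ is a target plus clutter orthogonal to $H_S$. It is also pure clutter, with $\cot\theta(X)\le\sqrt\rho\|Z\|/L$. Letting $L\to\infty$ shows that the risk is one. Hence $m_*\sim d_1$. ∎
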